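# Two Contexts Force Exponentially Wide Axioms in the Single Model Logic of Nondeterministic Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Beckers introduced three counterfactual logics for total, acyclic, nondeterministic causal models and axiomatized two of them. Over $n$ variables, his axioms split into formulas that mention at most $2n$ interventions each. I determine when linear bounds are possible for the third logic, the single model logic, over $n$ binary endogenous variables and $k$ contexts. For $k=2$, every sound and complete system of axioms with modus ponens has an axiom that mentions $\Omega(1.44^n)$ distinct interventions. The bound is $2^{n-o(n)}$ for $k=3$, and $\Omega(2^n/n^2)$ for $4\le k<2^{n-1}$. The exponent is optimal for $3\le k\le 2^{o(n)}$. The range of $k$ is exact, since $3n$ interventions per axiom suffice when $k=1$ or $k\ge 2^{n-1}$. Finally, both of the logics that Beckers axiomatized need exponentially wide axioms once a single binary endogenous variable is omitted from the language. In acyclic deterministic models such an omission costs nothing.

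## 1. Introduction

A Nondeterministic Structural Causal Model (NSCM) lets the parents of a variable determine a set of possible values for it. Beckers (2025) uses these models to free the semantics of counterfactuals from the assumption that each intervention has a unique outcome. He evaluates formulas relative to a single world, a single context, or a single model, and calls the resulting logics **swc**, **scc** and **smc**. He axiomatizes the first two and leaves the third for future work.

His axioms are local. Composition compares two interventions and reversibility compares three. Even recursiveness only forbids cycles that are witnessed by two interventions per link. So if the possible outcomes of all experiments on $n$ variables fit no model, then $2n$ of the experiments already show this. The same is true of Halpern's (2000) logic for acyclic deterministic models (DSCMs), and one might conclude that giving up uniqueness leaves causal reasoning as simple as it was.

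I show that this depends on every relevant variable being either held fixed or named in the language. The **smc** logic quantifies over contexts, which the language cannot mention. With one binary exogenous variable, there are outcomes that fit no model, although any selection of fewer than exponentially many experiments does fit one. With two binary exogenous variables, the number of experiments needed for $n$ binary endogenous variables can reach $2^n$ up to polynomial factors, and this is optimal. The **swc** and **scc** logics meet the same obstruction when one endogenous variable is hidden.

Quantifying over hidden states does not always have this effect, for locality returns when there are enough of them. What makes it fail is a bound on their number combined with an unknown causal order.

After recalling the models (Sec. 2), I define the width of a logic (Sec. 3) and relate the number of contexts to a coloring problem (Sec. 4). I then state the bounds and discuss earlier work (Sec. 5), and turn to hidden endogenous variables and the deterministic case (Sec. 6). The proofs are collected in the Appendix.

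## 2. Models and Their Tables

Throughout, $\mathcal V$ is a set of $n\ge2$ binary endogenous variables. A *state* $v$ assigns a value $v_X$ to each $X\in\mathcal V$, and $v^X$ is $v$ with the value of $X$ flipped. A *context* assigns values to the exogenous variables. Logarithms have base 2.

**Definition 1.** An *NSCM* consists of a directed acyclic graph on the variables and, for each endogenous $X$, a function $f_X$ from the values of its parents to nonempty sets of values of $X$. A context and a state form a *solution* if every $X$ takes a value that $f_X$ allows. A *DSCM* is an NSCM in which all these sets are singletons.

An intervention $I$, written $\vec Y\gets\vec y$, replaces the functions for $\vec Y\subseteq\mathcal V$ by constants. This gives a model $M_I$. The language consists of Boolean combinations of formulas $[I]\varphi$, where $\varphi$ is a Boolean combination of atoms $X=x$ with $X\in\mathcal V$.

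**Definition 2.** A *table* assigns to each of the $3^n$ interventions a set of states that agree with it, called its *outcomes*. It satisfies $[I]\varphi$ if every outcome of $I$ satisfies $\varphi$. In the table of a model $M$, the outcomes of $I$ are the states that solve $M_I$ in some context. The class of tables of NSCMs with $k$ contexts is $\mathcal K_k$.

Beckers (2025, Sec. 4) shows that a formula holds of $M$ in **smc** iff it holds in the table of $M$. Thus for a signature with $k$ contexts, **smc** is the logic of $\mathcal K_k$. The **scc** logic uses the solutions in one fixed context, so it is the logic of $\mathcal K_1$. The **swc** logic also fixes an actual solution, and first passes to the *actualized refinement*, in which each $f_X$ allows only the actual value of $X$ at the actual values of its parents.

## 3. The Width of a Causal Logic

**Definition 3.** The *width* of a formula is the number of distinct interventions in it. The width of a logic is the least $w\ge1$ such that every valid formula follows by modus ponens from propositional tautologies and valid formulas of width at most $w$. I write $\mathrm{wd}(n,k)$ for the width of the logic of $\mathcal K_k$.

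This measure charges nothing for the number of axioms or for the complexity of the formulas inside the boxes. If a logic has width $w$, then every sound and complete axiomatization with modus ponens has an axiom of width at least $w$, even after its axioms have been split into clauses.

Beckers's axioms for **swc** and **scc** have width at most three, apart from the tautologies and the recursiveness axiom D6. The latter splits into formulas that each exclude one simple cycle with two interventions per link. His completeness theorem (2025, Sec. 5) therefore shows that both logics have width at most $2n$.

Say that a set of interventions *refutes* a table $S$, relative to a class $\mathcal K$, if no table in $\mathcal K$ agrees with $S$ on all of them.

**Proposition 1.** *The logic of a class $\mathcal K$ of tables has width at most $w$ iff every table outside $\mathcal K$ is refuted by at most $w$ interventions.*

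## 4. Contexts and Causal Orders

Fix a table. For $B\subseteq\mathcal V$, write $\mathrm{poss}(v,B)$ if $v$ is an outcome of the intervention that leaves $B$ free and sets the other variables to their values in $v$. The table is *monotone* if, for each $v$, the sets $B$ with $\mathrm{poss}(v,B)$ form a nonempty family closed under subsets.

**Definition 4.** A *demand* of a monotone table is a pair $(v,N)$ in which $N$ is inclusion-minimal subject to $\mathrm{poss}(v,\mathcal V\setminus N)$.

A demand thus names a minimal set of variables that must be set in order to make $v$ possible. To specify a monotone table is to specify a nonempty antichain of such sets for each state.

**Definition 5.** Fix a linear order on the variables. The *first difference* of two distinct pairs $(v,N)$ and $(v',N')$ is the earliest $X$ such that $v_X\ne v'_X$ or $X$ lies in exactly one of $N,N'$. The pairs *conflict* if at this $X$ either $v_X=v'_X$ or $X\in N\cap N'$. A set of pairs is *$k$-colorable* if it can be divided into at most $k$ classes that contain no conflicts.

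**Definition 6.** A pair $(X,B)$ with $X\notin B$ is an *obstacle* if one of the following holds for some state $v$.

- (O1) $\mathrm{poss}(v,B)$ holds and $\mathrm{poss}(v^X,B)$ fails.
- (O2) For some $B'\supseteq B$ with $X\notin B'$, $\mathrm{poss}(v,B')$ holds, while $\mathrm{poss}(v,B'\cup\{X\})$ and $\mathrm{poss}(v^X,B\cup\{X\})$ both fail.

An order is *admissible* if there is no obstacle $(X,B)$ with all of $B$ before $X$.

**Proposition 2.** *A table belongs to $\mathcal K_k$ iff it is monotone and its demands are $k$-colorable under some admissible order.*

**Example 1.** Let $\mathcal V=\{P,X,X'\}$. Consider the table whose demands have the sets $\{X\}$ and $\{X'\}$ at the state $(1,1,1)$, and the empty set elsewhere. So anything can happen, except that when $P=1$ the other two variables never both take the value 1 of their own accord.

Two contexts explain this. In the first, $X$ must be 0. In the second, $X'$ must be 0 whenever $P=1$. All other values are allowed. Exchanging $X$ and $X'$ gives a second explanation. Since $(P,\{X,X'\})$ is an obstacle, the table tells us that $P$ precedes $X$ or $X'$, without telling us which.

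The lower bounds combine such conditions with conditions of the opposite kind, which say that some member of a given set precedes $P$. I arrange for exponentially many of the latter to exclude all remaining orders, with each of them indispensable and no two visible in the same experiment.

## 5. Bounds on Width and Related Work

**Theorem 1.** *For all sufficiently large $n$, and with absolute implied constants:*

- *(a) $\mathrm{wd}(n,2)=\Omega(1.44^n)$;*
- *(b) $\mathrm{wd}(n,3)\ge 2^{\,n-O(n\log\log n/\log n)}$;*
- *(c) $\mathrm{wd}(n,k)=\Omega(2^n/n^2)$ whenever $4\le k<2^{n-1}$.*

**Theorem 2.** *For all $n\ge2$ and $k\ge1$:*

- *(a) $\mathrm{wd}(n,k)\le 3n$ if $k=1$ or $k\ge2^{n-1}$;*
- *(b) $\mathrm{wd}(n,k)\le 3kn2^n$.*

Together these settle for which numbers of contexts Beckers's completeness theorem has an **smc** counterpart of polynomial width. The transition is abrupt at both ends. Adding a second context raises the width from linear to exponential, and passing from $2^{n-1}-1$ to $2^{n-1}$ contexts brings it back down. For $3\le k\le2^{o(n)}$ the width is $2^{(1+o(1))n}$. For $k\ge4$ bounded by a polynomial in $n$, it is $2^n$ up to polynomial factors.

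### 5.1. Related Work

The closest logics are those of Wysocki (2023) and Barbero (2023). Wysocki evaluates formulas relative to an entire multi-valued model. Barbero gives complete axiomatizations for indeterministic causal teams. His interventions behave differently from Beckers's, and his language can mention the external variables, so my bounds do not apply to his systems. In the deterministic case, Barbero and Yang (2022) express bounds on the size of a team using connectives that are absent here. I know of no earlier superlinear lower bound on the width of Beckers's logics.

Tian, Kang and Pearl (2006) characterize the interventional distributions of models with unknown structure and unrestricted hidden variables. Theorem 2(a) treats the corresponding regime for possibilities in place of probabilities. Fraser (2020) studies whether an observed support is compatible with a given graph. Zjawin, Wolfe and Spekkens (2021) show that bounding the cardinality of hidden variables creates additional probabilistic constraints. Theorem 1 concerns a different quantity, namely how many experiments a single constraint must involve.

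The method of constructing an object that lies outside a class but locally resembles its members is classical. Casanova, Fagin and Papadimitriou (1984) use it for database dependencies, and Studený (1992) uses it for conditional independence. Proposition 1 is the routine adaptation of that method. Li (2008) derives the non-axiomatizability of the independence models of DAGs from their failure to be closed under omitting variables, a phenomenon akin to that of Section 6.

Finally, the two kinds of order conditions described after Example 1 are AND/OR precedence constraints and their mirror images. Either kind alone admits a greedy test (Möhring, Skutella and Stork, 2004), which I use for the upper bounds. Together they express betweenness, whose satisfiability problem is NP-complete (Opatrny, 1979).

## 6. Hidden Variables and the Deterministic Case

Suppose that there is one further endogenous variable $H$, with $k$ values, which formulas may neither mention nor intervene on. The valid formulas that remain describe what can be said about $\mathcal V$ when $H$ is hidden.

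**Theorem 3.** *Let $n\ge3$. With one hidden $k$-valued endogenous variable, the **scc** logic over $\mathcal V$ has width exactly $\mathrm{wd}(n,k)$, and the **swc** logic over $\mathcal V$ has width at least $\mathrm{wd}(n-1,k)$. In particular, both widths are $\Omega(1.44^n)$ if the hidden variable is binary.*

Beckers's axioms still derive all these formulas, provided that the derivations may mention $H$. It is the elimination of $H$ from the axioms that has an exponential cost.

In a DSCM a hidden endogenous variable can be eliminated by substituting its equation (see Bongers et al., 2021), so Halpern's axioms remain complete. The bound for two contexts also depends on nondeterminism.

**Proposition 3.** *Over DSCMs with two contexts, the **smc** logic has width $O(n^2)$.*

## 7. Conclusion

For binary endogenous variables, the locality of Beckers's axioms extends to the single model logic exactly when there is one context or there are at least $2^{n-1}$. In between, exponentially wide axioms are unavoidable. These bounds concern individual axioms, and do not rule out a short schema whose instances are long.

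Two exponents remain undetermined. For two contexts the base of the exponential lies between $3^{1/3}$ and 2. For exponentially many contexts, but fewer than $2^{n-1}$, it lies between 2 and 3.

## Appendix A. Proofs of Theorems

### A.1. Proof of Proposition 1

Suppose that $S\notin\mathcal K$ is not refuted by any set of at most $w$ interventions. Then $S$ satisfies every valid formula of width at most $w$, and hence everything derivable from these. The negation of a complete description of $S$ is valid, yet false in $S$. So the width exceeds $w$.

Conversely, suppose that every table outside $\mathcal K$ is so refuted. Take a truth assignment to the formulas $[I]\varphi$ that satisfies all valid formulas of width at most $w$. These include
$$[I]\varphi\Leftrightarrow\bigwedge_{v\not\models\varphi}[I]\neg(\mathcal V=v),$$
as well as $[I]\neg(\mathcal V=v)$ whenever $v$ disagrees with $I$. Hence the assignment comes from a table.

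If at most $w$ interventions refuted that table, the negated description of their outcomes would be a valid formula of width at most $w$ that the assignment falsifies. So the table lies in $\mathcal K$ and satisfies every valid formula. Propositional completeness finishes the proof. ∎

### A.2. Proof of Proposition 2

Given an order, a *violation map* is a function $\nu$ from states to subsets of $\mathcal V$ such that:

- (V1) whether $X\in\nu(v)$ depends only on the values of $X$ and the earlier variables;
- (V2) $X$ never lies in both $\nu(v)$ and $\nu(v^X)$.

Take an NSCM and an order extending its graph. Each context $u$ gives a violation map $\nu_u$, where $\nu_u(v)$ consists of the variables whose values in $v$ are not allowed by their equations. Conversely, any $k$ violation maps for a common order define an NSCM with $k$ contexts, if we take all exogenous and all earlier variables as parents. Condition (V2) says that its value sets are nonempty. In either case,
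$$\mathrm{poss}(v,B)\quad\text{iff}\quad B\cap\nu_u(v)=\emptyset\text{ for some }u.\tag{1}$$

*Necessity.* Monotonicity follows from (1). Let all of $B$ precede $X$. By (V1), $B\cap\nu_u(v)=B\cap\nu_u(v^X)$, which excludes (O1). In the situation of (O2), some $u$ has $B'\cap\nu_u(v)=\emptyset$, and necessarily $X\in\nu_u(v)$. By (V1) and (V2), $\nu_u(v^X)$ is then disjoint from $B\cup\{X\}$, a contradiction. So the order is admissible.

By minimality, each demand $(v,N)$ has $N=\nu_u(v)$ for some $u$. Give it such a color $u$. A conflict within one color would contradict (V1) if the values at the first difference are equal, and (V2) otherwise.

*Sufficiency.* For each of the $k$ color classes, possibly empty, we construct a violation map $\nu$ such that $\mathrm{poss}(w,\mathcal V\setminus\nu(w))$ for all states $w$, and $\nu(v)=N$ for every demand $(v,N)$ in the class. By (1), these maps produce exactly the given table.

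We decide membership in $\nu(w)$ along the order. When we reach $X$, let $B(w)$ be the set of earlier variables that were left out of $\nu(w)$. Assume inductively that $\mathrm{poss}(w,B(w))$ for all $w$, and that $\nu(v)$ agrees with $N$ before $X$ for each $(v,N)$ in the class. Put $X$ in $\nu(w)$ iff

- (α) $\mathrm{poss}(w,B(w)\cup\{X\})$ fails, or
- (β) some $(v,N)$ in the class has $X\in N$, and $v$ agrees with $w$ up to and including $X$.

Since (O1) is excluded, $\mathrm{poss}(w,B)$ never depends on the values of variables that come after all of $B$. This gives (V1), and (α) preserves the first inductive assumption.

For the second, let $(v,N)$ be in the class. If $X\in N$, then (β) applies at $v$. If $X\notin N$, then (α) does not apply, by monotonicity, and (β) does not apply, because the class has no conflicts.

It remains to check (V2). Suppose that $X$ enters both $\nu(w)$ and $\nu(w^X)$, and put $B=B(w)=B(w^X)$. If (α) applies at both states, then (O2) holds with $B'=B$. If (β) applies at both, the two demands conflict. Otherwise we may assume that (β) applies at $w$, through $(v,N)$, and that (α) applies at $w^X$. Then $\mathrm{poss}(v^X,B\cup\{X\})$ fails, so by the minimality of $N$, (O2) holds at $v$ with $B'=\mathcal V\setminus N$. Each case is a contradiction. ∎

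### A.3. Proof of Theorem 1

All the lower bounds use the following consequence of Proposition 1.

> (∗) Suppose that $S\notin\mathcal K_k$, that $S_1,\dots,S_m\in\mathcal K_k$, and that each intervention distinguishes $S$ from at most one $S_i$. Then $\mathrm{wd}(n,k)\ge m$.

Indeed, on any set of fewer than $m$ interventions, $S$ agrees with some $S_i$.

**Tables from lists.** Single out a variable $F$. A *list* $\mathcal D$ is a set of pairs $(v,N)$ over $\mathcal V\setminus\{F\}$ in which each $N$ is nonempty and sets paired with the same state are incomparable. The demands of the table $S_{\mathcal D}$ are the listed pairs, with their states extended by $F=1$, together with the *background demands*: $(v,\emptyset)$ whenever $v_F=0$, and $(v,\{F\})$ whenever $v_F=1$. We need three facts.

- (L1) No two background demands conflict.
- (L2) Every order with $F$ last is admissible for $S_{\mathcal D}$.
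- (L3) Deleting $(v,N)$ from $\mathcal D$ affects an intervention on a set $T$ only if the intervention agrees with $v$, and $N$ is the unique set listed with $v$ that is contained in $T$.

The first and third follow directly from the definitions. For (L2), if $B$ precedes $X$ then $F\notin B$, so $\mathrm{poss}(v,B)$ holds for all $v$. This excludes (O1). Moreover, $\mathrm{poss}(v^X,B\cup\{X\})$ can fail only if $X=F$ and $v_F=0$. But then $\mathrm{poss}(v,B'\cup\{X\})$ holds, which excludes (O2).

**Lemma 1.** *If $2\le k<2^{n-1}$, then $\mathrm{wd}(n,k)\ge k+1$.*

**Proof:** List $(v,\mathcal V\setminus\{F\})$ for $k+1$ distinct states $v$. These pairs conflict pairwise under every order, so $S_{\mathcal D}\notin\mathcal K_k$.

Delete any one pair and give the remaining $k$ their own colors. Choose two remaining states $v,v'$, and an order that starts with a variable $X$ on which they differ and ends with $F$. Give a background demand the color of $v$ if its value of $X$ differs from $v_X$, and the color of $v'$ otherwise. This creates no conflict, so the new table lies in $\mathcal K_k$ by (L2) and Proposition 2. By (L3), no intervention detects two different deletions. Apply (∗). ∎

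**From order conditions to tables.** An *$h$-system* consists of a finite set $Z$, a *pivot* $P\in Z$, a subset $\vec X\subseteq Z\setminus\{P\}$, and a set $\Phi$ of clauses. A clause is a nonempty disjunction of comparisons $A<E$ between distinct members of $Z$. It may have at most $h$ distinct right-hand sides, called its *heads*.

The *left set* of an order on $Z$ is $\{X\in\vec X:X<P\}$. Let $\mathcal L$ consist of the inclusion-maximal sets among the left sets of orders satisfying $\Phi$. We assume that $|\mathcal L|\ge2$, so that $\vec X\notin\mathcal L$.

Add variables $Q_1,\dots,Q_h$, and a set $C$ of *control* variables with $2^{|C|}>|\Phi|$. Choose distinct control values $c_*$ and $c_\phi$ for $\phi\in\Phi$. For $\Delta\subseteq Z$, let $v(c,\Delta)$ give $C$ the value $c$, the members of $\Delta$ the value 0, and all the remaining variables the value 1. The *base list* $\mathcal B$ contains the following pairs.

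- For a clause $\phi$ with $j$ heads, it contains $(v(c_\phi,\Delta_E),\{E\})$ for each head $E$, where $\Delta_E$ is the set of all $A$ such that $A<E$ occurs in $\phi$. It also contains $(v(c_\phi,\emptyset),\{Q_i\})$ for $1\le i\le h+1-j$.
- For $c_*$, it contains $(v(c_*,\emptyset),\{Q_i\})$ for $1\le i\le h$, and for each $L\in\mathcal L$ the pair
$$d_L=\bigl(v(c_*,\vec X\setminus L),\ (\vec X\setminus L)\cup\{P\}\bigr).$$

**Lemma 2.**

- *(i) Under every order there is a control value $c$ such that $h+1$ members of $\mathcal B$ and the pair $(v(c,\emptyset),\emptyset)$ conflict pairwise.*
- *(ii) For each $L\in\mathcal L$ there is an order under which $\mathcal B\setminus\{d_L\}$ is $h$-colorable.*

**Proof:** (i) If the order violates a clause $\phi$, take the $h+1$ pairs with control value $c_\phi$. Otherwise its left set lies in some $L\in\mathcal L$, so that $P$ precedes all of $\vec X\setminus L$. Then take $d_L$ and the $h$ pairs $(v(c_*,\emptyset),\{Q_i\})$.

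In each chosen pair $(v(c,\Delta),N)$, the earliest member of $N$ precedes all of $\Delta$. These earliest members are distinct. Now compare any two of the $h+2$ pairs, and let $E$ be the earliest variable in either of their sets. Their states agree up to and including $E$, and $E$ lies in exactly one of the sets. So they conflict.

(ii) Put $C$ first, then $Z$ in an order that satisfies $\Phi$ and has left set $L$, and then the $Q_i$. Pairs with different control values do not conflict, so we can color each control value separately.

For $c_\phi$, some head $E$ is preceded by a member of $\Delta_E$. The pair for $E$ and the pair for $Q_1$ first differ at the earliest member of $\Delta_E$, and do not conflict. Thus these $h+1$ pairs need only $h$ colors.

For $c_*$, give all $d_{L'}$ with $L'\ne L$ the color of the pair for $Q_1$. By maximality $L\setminus L'\neq\emptyset$, so some member of $\vec X\setminus L'$ precedes $P$. Hence any two pairs in this class first differ at a variable of $\vec X$. Their values differ there, and the variable lies in just one of their sets, so they do not conflict. The pairs for $Q_2,\dots,Q_h$ receive the other $h-1$ colors. ∎

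Let $y(k)$ be the least even $y$ with $\binom{y}{y/2}\ge k$.

**Lemma 3.** *Given an $h$-system, if $k\ge h+1$ and $n\ge |Z|+h+\lceil\log(|\Phi|+1)\rceil+y(k)+1$, then*
$$\mathrm{wd}(n,k)\ge\left\lfloor\frac{k}{h+1}\right\rfloor|\mathcal L|.$$

**Proof:** Add $F$ and a set $Y$ of $y(k)$ variables, and enlarge $C$ until there are $n$ variables in total. All listed states will give $Y$ the value 0 throughout. Write $k=s(h+1)+r$ with $0\le r\le h$. Choose $s+r$ distinct subsets of $Y$ of size $|Y|/2$, called *tags*.

For each of the first $s$ tags $\sigma$, list $(v,N\cup\sigma)$ for every $(v,N)\in\mathcal B$. For each of the other $r$ tags $\sigma$, list $(v(c,\emptyset),\sigma)$ for every control value $c$. This defines a list $\mathcal D$, because distinct tags are incomparable and distinct members of $\mathcal B$ with the same state have singleton sets.

Given any order, apply Lemma 2(i). Take the $s(h+1)$ tagged copies of the chosen members of $\mathcal B$, the $r$ further pairs at $v(c,\emptyset)$, and the background demand at that state with $F=1$. These are $k+1$ distinct demands whose states agree on $Y\cup\{F\}$. If two of them first differ within $Y\cup\{F\}$, they conflict because their values there are equal. If they first differ elsewhere, they conflict by Lemma 2(i). So $S_{\mathcal D}\notin\mathcal K_k$.

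Now delete the copy of $d_L$ with tag $\sigma$. Use the order of Lemma 2(ii), followed by $Y$ and then $F$. The pairs with tag $\sigma$ need $h$ colors, and each other copy of $\mathcal B$ needs at most $h+1$. Each of the remaining $r$ tags needs one color, as does the background. The total is
$$h+(s-1)(h+1)+r+1=k.$$
By (L2) and Proposition 2, the resulting table lies in $\mathcal K_k$.

By (L3), an intervention that detects this deletion sets exactly the members $\vec X\setminus L$ of $\vec X$ to 0, so it determines $L$. It also determines $\sigma$, since all tagged copies of $d_L$ have the same state and only one of their sets may be contained in the set intervened on. Apply (∗) to the $s|\mathcal L|$ deletions. ∎

It remains to construct systems with many maximal left sets.

**Lemma 4.** *Let $q\ge2$, and let $t$ be the least even integer with $\binom{t}{t/2}\ge q$. There is a 2-system with $|Z|=qt+4q+1$, $|\Phi|\le(t+1)2^q+q^2$, and $|\mathcal L|\ge q!$.*

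**Proof:** Let $\vec X$ consist of disjoint groups $G_1,\dots,G_q$ of size $t$. In each $G_a$, fix distinct subsets $K_a(j)$ of size $t/2$, indexed by $j\in\mathbb Z_q$. Besides $P$, add variables $A_i,A'_i$ for $i\in\mathbb Z_q$, and $R_a,R'_a$ for $1\le a\le q$. For $\Gamma\subseteq\mathbb Z_q$, let $\Sigma\Gamma$ be its sum modulo $q$. For each $a$, impose:

1. $\bigvee_{i\in\Gamma}(A'_i<R'_a)$ whenever $|\Gamma|=q-a+1$;
2. $(R'_a<A'_i)\vee(R_a<A_i)$ for every $i$;
3. $(P<X)\vee\bigvee_{i\in\Gamma}(A_i<R_a)$ whenever $|\Gamma|=a$ and $X\in G_a\setminus K_a(\Sigma\Gamma)$.

Each clause has at most two heads. In a satisfying order, at least $a$ of the $A'_i$ precede $R'_a$, by item 1. By item 2, there is then a set $\Gamma$ of size $a$ such that $R_a<A_i$ for all $i\in\Gamma$. By item 3, at most $t/2$ members of $G_a$ precede $P$. Thus every left set has at most $qt/2$ members.

For any enumeration $i_1,\dots,i_q$ of $\mathbb Z_q$, put $L=\bigcup_aK_a(i_1+\dots+i_a)$. Begin an order with
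$$A'_{i_1}<R'_1<\dots<A'_{i_q}<R'_q<R_q<A_{i_q}<\dots<R_1<A_{i_1},$$
and continue with $L$, then $P$, then $\vec X\setminus L$. Each of $A'_i<R'_a$ and $R_a<A_i$ holds precisely when $i\in\{i_1,\dots,i_a\}$, so all clauses hold. The left set $L$ has size $qt/2$ and is therefore maximal. It determines all the partial sums, and hence the enumeration. ∎

With three heads, the members of $\vec X$ can do their own bookkeeping. The side of $P$ on which a variable lies gives the left set, while its distance from $P$ stores part of a computation.

**Lemma 5.** *For every sufficiently large even $m$, there is a 3-system with $|Z|=m+O(1)$, $|\Phi|=O(m)$, and $|\mathcal L|=\binom{m}{m/2}$.*

**Proof:** We first express that exactly $m/2$ of the bits $x_1,\dots,x_m$ equal 1, using at most $m/3$ auxiliary bits and at most $m/3$ constraints of bounded arity.

Divide the inputs into $g=\lceil m/b\rceil$ blocks of size at most $b$. One constraint per block says that $t=\lceil\log(b+1)\rceil$ auxiliary bits hold its sum. Add these sums with a balanced tree of binary adders, and test whether the result equals $m/2$. Level $i$ of the tree has at most $\lceil g/2^i\rceil$ adders with $O(t+i)$ gates each. So there are $O(gt+(t+\log g)\log g)$ gates in total. Following Tseitin (1968), use one auxiliary bit and one constraint per gate, and add a constraint that the test succeeds.

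Since $t/b\to0$, a sufficiently large constant $b$ gives the required counts for all large $m$. Each input occurs in exactly one constraint. Fix a constant $K\ge2$, and enumerate the satisfying assignments of each constraint $\gamma$ as $\alpha_{\gamma,1},\dots,\alpha_{\gamma,K}$, with repetitions if necessary.

Let $Z$ consist of $\vec X=\{X_1,\dots,X_m\}$ and *marks* $R_{-K},\dots,R_K$, with $P=R_0$. Use single comparisons to order the marks by index and to put every $X_j$ between $R_{-K}$ and $R_K$. Call the intervals between consecutive marks *slots*. The $i$th slot on either side of $P$ has *depth* $i$.

Assign a member $X_\gamma$ of $\vec X$ to each constraint $\gamma$, and two members $X_{z,0},X_{z,1}$ to each auxiliary bit $z$. Our counts allow all of these to be distinct. Impose the following conditions.

1. If $X_\gamma$ has depth $i$ and $\alpha_{\gamma,i}$ sets $x_j=0$, then $P<X_j$.
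2. If $X_\gamma$ has depth $i$ and $\alpha_{\gamma,i}$ sets $z=\beta$, then $R_{-1}<X_{z,\beta}$ and $X_{z,\beta}<R_1$.
3. $X_{z,0}$ and $X_{z,1}$ do not both have depth 1.

For a slot $(R,R')$ and a required comparison $\lambda$, the first two conditions give the clause $(X_\gamma<R)\vee(R'<X_\gamma)\vee\lambda$. The third gives
$$(X_{z,0}<R_{-1})\vee(X_{z,1}<R_{-1})\vee(R_1<X_{z,0})\vee(R_1<X_{z,1}).$$
These are $O(m)$ clauses with at most three heads each.

In a satisfying order, the depth of each $X_\gamma$ selects a satisfying assignment of $\gamma$. By conditions 2 and 3, the selected assignments agree on the auxiliary bits, so together they satisfy all constraints. By condition 1, $X_j<P$ implies $x_j=1$. Thus the left set has at most $m/2$ members.

Conversely, take any $L\subseteq\vec X$ of size $m/2$, and extend its indicator vector to a solution of the constraints. Put exactly the members of $L$ to the left of $P$. Give each $X_\gamma$ a depth that selects its part of the solution. Give $X_{z,\beta}$ depth 1 if $z=\beta$ and depth 2 otherwise, and choose the remaining depths arbitrarily. All clauses hold. ∎

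**Proof of Theorem 1(b):** By Lemmas 3 and 4, there is a constant $c$ such that $\mathrm{wd}(n,3)\ge q!$ whenever $q(t+c)\le n$. Take the largest such $q$. We have $t=\log q+O(\log\log q)$, and increasing $q$ by one increases $t$ by at most two. Hence $q=\Theta(n/\log n)$ and $qt=n-O(q)$. It follows that
$$\log q!\ge q\log q-2q\ge n-O(n\log\log n/\log n).\qquad∎$$

**Proof of Theorem 1(c):** If $k\ge2^n/n^2$, use Lemma 1. Otherwise put $y=y(k)$. The estimate $\binom{y}{y/2}=\Theta(2^y/\sqrt y)$ gives $2^y=O(k\sqrt n)$.

Let $m$ be the largest even integer with $m\le n-y-\log n-c$, where the constant $c$ is large enough for Lemma 3 to apply to the system of Lemma 5. Then $2^m=\Omega(2^n/(kn^{3/2}))$. In particular, $m\ge\frac12\log n-O(1)$, so Lemma 5 is available for all large $n$, uniformly in $k$. Therefore
$$\mathrm{wd}(n,k)\ge\lfloor k/4\rfloor\binom{m}{m/2}=\Omega\bigl(k2^m/\sqrt n\bigr)=\Omega(2^n/n^2).\qquad∎$$

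**Proof of Theorem 1(a):** Let $\vec X$ consist of $b$ disjoint triples, and let $\mathcal L$ be the family of the $3^b$ sets that contain one member of each triple. Add $P$, $Q_1$, $F$ and control variables. Choose distinct control values $c_*$ and $c_{XX'}$, with one of the latter for each unordered pair within a triple. This fits into $n$ variables with $b=n/3-O(\log n)$. Define a table $S$ by its demands.

- At control value $c_*$, take the background demands, and the pairs $(v(c_*,\emptyset),\{Q_1\})$ and $d_L$ for $L\in\mathcal L$, extended by $F=1$.
- At control value $c_{XX'}$, a state with $P=X=X'=1$ has the two sets $\{X\}$ and $\{X'\}$.
- Every other state has only the empty set.

As in Example 1, each $(P,\{X,X'\})$ is an obstacle. So the left set of an admissible order lies in some $L\in\mathcal L$. By the argument of Lemma 2(i), $d_L$ and the two demands at $v(c_*,\emptyset)$ with $F=1$ then conflict pairwise. Hence $S\notin\mathcal K_2$.

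Let $S_L$ result from deleting $d_L$. Order the variables as $C$, $L$, $P$, $\vec X\setminus L$, $Q_1$, $F$. We define two violation maps, treating each control value separately.

At $c_{XX'}$, name the two variables so that $P<X'$. Let $\nu_1(v)=\{X\}$ if $v_X=1$, and $\nu_2(v)=\{X'\}$ if $v_P=v_{X'}=1$. Otherwise these sets are empty, as they are at unused control values.

At $c_*$, let $\nu_1(v)$ be $\{F\}$ if $v_F=1$, and empty otherwise. Let $\nu_2(v)$ contain:

- every member of $\vec X$ with value 0;
- $P$, if $v_P=1$ and some member of $L$ has value 0;
- $Q_1$, if $Q_1$ and all of $\vec X$ have value 1;
- $F$, if $v_F=1$ and $v$ is not the state of a remaining non-background demand.

Both maps satisfy (V1) and (V2). Since $L\setminus L'\ne\emptyset$ for $L'\ne L$, the map $\nu_2$ produces every remaining $d_{L'}$. It also produces the demand for $Q_1$. At all other states with control value $c_*$, we have $\nu_1(v)\subseteq\nu_2(v)$. So the maps realize $S_L$.

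An intervention that distinguishes $S_L$ from $S$ sets exactly the members $\vec X\setminus L$ of $\vec X$ to 0. By (∗), $\mathrm{wd}(n,2)\ge3^b$. The claim follows because $3^{1/3}>1.44$. ∎

### A.4. Proof of Theorem 2

We use Proposition 1. A table that is not monotone is refuted by at most two interventions, so let $S\notin\mathcal K_k$ be monotone. Each obstacle is witnessed by at most three interventions.

(a) The case $k=1$ follows from Beckers's theorem, as noted in Section 3. Let $k\ge2^{n-1}$, and suppose that $S$ has an admissible order. Color each demand $(v,N)$ by the state obtained from $v$ by flipping the members of $N$, restricted to the first $n-1$ variables.

For conflicting demands, these flipped states differ at the first difference. So their colors differ unless that difference is the last variable $X$. In that case, equal values at $X$ would give two nested sets at the same state, which is impossible. Different values would give demands $(v,N)$ and $(v^X,N)$ with $X\in N$, and hence (O2) with $B=B'=\mathcal V\setminus N$, contradicting admissibility. So the coloring is proper, and Proposition 2 gives $S\in\mathcal K_k$.

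Therefore $S$ has no admissible order. Try to build an order from the end, each time choosing from the remaining set $W$ a variable $X$ that has no obstacle $(X,B)$ with $B\subseteq W$. This must get stuck at some nonempty $W$. Choose one such obstacle for each $X\in W$, together with their at most $3n$ witnessing interventions. A table that agrees with $S$ on these has no admissible order, since some member of $W$ must come last in $W$. So these interventions refute $S$.

(b) Among monotone tables, the fact that $(v,N)$ is a demand is witnessed by at most $n+1$ interventions: those that set $N$, or $N$ minus one variable, to their values in $v$. If some state has more than $k$ demands, then $(k+1)(n+1)$ interventions refute $S$, because demands at the same state always conflict.

Otherwise take witnesses for all demands and all obstacles. Their number is at most
$$k(n+1)2^n+3n2^{n-1}\le3kn2^n.$$
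Suppose that $S'\in\mathcal K_k$ agrees with $S$ on them. Then every demand and every obstacle of $S$ is one of $S'$. An admissible order and $k$-coloring for $S'$ would therefore also serve for $S$, contradicting Proposition 2. ∎

### A.5. Proof of Theorem 3

Fix a model over $\mathcal V\cup\{H\}$ and a context. For each value $j$ of $H$, replace the equation for $H$ by the deterministic one that chooses $j$ when $j$ is allowed, and the least allowed value otherwise. Under any intervention on $\mathcal V$, the original solutions are the union of the solutions of these $k$ models. Substituting for $H$ gives $k$ models over $\mathcal V$ with a common order, so the table lies in $\mathcal K_k$.

Conversely, a parentless $H$ with all values allowed can play the role of $k$ contexts. Hence the **scc** tables over $\mathcal V$ are exactly $\mathcal K_k$. The **swc** tables are **scc** tables of actualized refinements, so they also lie in $\mathcal K_k$.

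Put $w=\mathrm{wd}(n-1,k)$, where we may assume $w\ge2$. Take a table $S\notin\mathcal K_k$ on $n-1$ variables that is not refuted by fewer than $w$ interventions. Add a variable $T$ and define $S^+$ as follows. Interventions that set $T$ to 1 have the outcomes given by $S$. Every other intervention has one outcome, in which all free variables are 0. If $S^+$ were in $\mathcal K_k$, then substituting $T=1$ would put $S$ in $\mathcal K_k$. So $S^+$ is not an **swc** table.

Take fewer than $w$ interventions. Choose a model $M$ with $k$ contexts that agrees with $S$ on those among them that set $T$ to 1. Build a new model in which $T$ has the equation $T=0$ and is a parent of every other endogenous variable. If $T=0$, then $H$ has one fixed value and the other variables are 0. If $T=1$, then $H$ may take any value, and the other variables follow $M$ with $H$ as their context.

The actual solution has $T=0$, where the equations are already deterministic, so the actualized refinement changes nothing. The **swc** table of this model agrees with $S^+$ on the chosen interventions. Proposition 1 gives the bound. ∎

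### A.6. Proof of Proposition 3

Say that a multiset $\{a,b\}$ of two states *fits* a table at $v$ if:

- $\mathrm{poss}(v,B)$ holds iff $a$ or $b$ agrees with $v$ on $B$;
- $\mathrm{poss}(v^X,\{X\})$ holds iff $a$ or $b$ differs from $v$ at $X$.

For a DSCM with two contexts, the two vectors of values that its equations prescribe at $v$ fit its table at $v$.

The restriction of a fitting multiset to variables $Y,Z$, possibly equal, is determined by the interventions at $v$ that leave $\{Y\}$, $\{Z\}$ or $\{Y,Z\}$ free. Indeed, the first two reveal the values taken at each variable. If both variables take both values, the third reveals how these values are paired. A multiset of two binary vectors is determined by these restrictions, and hence by $O(n^2)$ interventions.

Let $S$ be a table outside the class. Suppose that nothing fits $S$ at some $v$. All models that agree with $S$ on those $O(n^2)$ interventions have the same multiset at $v$. One further intervention, at which this multiset fails to fit $S$, completes a refutation.

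Otherwise let $\pi(v)$ be the multiset that fits $S$ at $v$. Whenever flipping $X$ at some state changes the restriction of $\pi$ to $\{Y,Z\}$, require that $X<Y$ or $X<Z$. Each requirement is witnessed by at most six interventions, and holds in the order of every model that agrees with $S$ on them.

Suppose that some order meets all the requirements. Then the restriction of $\pi(v)$ to the first $i$ variables depends only on the first $i-1$ values of $v$. By induction on $i$, label its two vectors with the two contexts, extending the previous labeling and using only those $i-1$ values. This defines a DSCM with table $S$, a contradiction.

So no order meets all the requirements. The greedy argument of Theorem 2(a) finds at most $n$ requirements that no order meets, and their at most $6n$ witnessing interventions refute $S$. Proposition 1 completes the proof. ∎
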